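# What a Second Beam Is Worth in Joint Communication and Sensing with Markov States: Slow Target Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare one beam with two in a joint communication and sensing (JCAS) system that tracks a linear Gauss-Markov target and communicates over a Gaussian channel under a total average power constraint. Lindstrom and Bloch compared a constant multi-beam power split with random beam switching. Their two strategies differ in rate by an amount linear in the fraction $\lambda$ of power needed for sensing, even for slow targets. We allow all strategies, including those driven by the message and by feedback. The constant split remains optimal. A single beam that may be redirected once every $d$ real dimensions must lose a rate of order at least $\lambda^{-1}\exp(-E_d\lambda^{-2/d})$, for fixed $d$, fixed signal to noise ratio, and $\lambda\le1/2$. The exponent $E_d$ is explicit. This converse holds for every target, and a scheme attains it within a constant factor in the limit of slow targets. The main step determines, within a constant factor and in every dimension, the capacity that a Gaussian channel loses when its input must be zero with probability $\lambda$.

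## I. Introduction

A transmitter that tracks a target while serving a receiver can split its power between two beams or alternate a single beam between the two tasks. The first option requires more hardware, so it is useful to know how much rate it buys.

The rate-distortion view of JCAS was developed for i.i.d. states in [1], [2], and extended to states with memory in [3], [4]. Feedback policies for tracking are studied in [5]. For a Gauss-Markov target, Lindstrom and Bloch [4] evaluate a constant power split and bound the performance of i.i.d. switching that is independent of the message. With sensing fraction $\lambda$ and signal to noise ratio (SNR) $\rho$, the two rates are
$$\tfrac12\log\big(1+(1-\lambda)\rho\big)\qquad\text{and}\qquad\tfrac{1-\lambda}{2}\log(1+\rho).\tag{1}$$
They conclude in favor of the multi-beam strategy. A similar comparison with time division appears in [6].

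It is known that a schedule of silent slots can itself carry information [7]. Zhang, Li, and Guo [8] studied the scalar Gaussian channel with a prescribed fraction $\lambda$ of zero inputs. They proved that the optimal input is discrete with infinite support, and showed numerically that it beats a fixed schedule. Their theorems do not quantify the loss from the unconstrained capacity. The Gauss-Hermite constellations of Wu and Verdú [9] have a mass point at zero when their size is odd. They imply that the loss at SNR $p$ is at most $\exp(-(\pi\log(1+1/p)-o(1))\lambda^{-2})$. The converses of Ma, Wu, and Yang [10] concern inputs with few mass points and do not apply to this constraint.

We determine this loss within a constant factor, for fixed dimension and SNR in a compact range. In one dimension, its exponent is asymptotically twice the one implied by [9] as $p\to\infty$. We also show that this loss is a lower bound on the value of a second beam for every target, and equals that value in the slow target limit. For faster targets we determine the single-beam capacity only within an explicit factor.

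Several tools are borrowed. Averaging the Riccati recursion in information form is a known technique in sensor scheduling [11], and our bound on the intermittent filter follows [12]. Quadrature with rescaled nodes and exponentially tilted weights was used for Gaussian kernels in [13]. Bounding a mass point by a squared polynomial is the classical Chebyshev-Markov-Stieltjes argument [14].

Notation and the model occupy Sections II and III. The results are stated in Section IV and applied to a slowly moving target in Section V. Proofs are in the appendices.

## II. Notation

Logarithms are natural, and $x^n\triangleq(x_1,\dots,x_n)$. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\preceq$ for the semidefinite order. The density of $\mathcal N(0,vI_d)$ is $\phi_v$. Relative entropy is $\mathbb D$, and $\Gamma$ is Euler's function. For a measure $\mu$, we put $\mu(f)\triangleq\int f\,d\mu$.

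The relation $f\lesssim g$ means $f\le Kg$, where $K$ depends only on $d$ and on a compact subinterval of $(0,\infty)$ containing the SNR $p$. We write $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$.

## III. System Model

We use the beam pointing model of [4, Sec. V] with a Gaussian communication channel. At step $i$ the transmitter chooses a symbol $x_i\in\mathbb R^d$ and a sensing power fraction $u_i\in[0,1]$. The target $s_i\in\mathbb R^m$, the measurement $z_i$, and the received symbol $y_i$ obey
$$s_{i+1}=As_i+w_i,\qquad z_i=\sqrt{u_i}\,Cs_i+v_i,\qquad y_i=x_i+N_i .$$
Here $w_i\sim\mathcal N(0,Q)$, $v_i\sim\mathcal N(0,R)$ with $R\succ0$, and $N_i\sim\mathcal N(0,I_d)$. The initial state is Gaussian with covariance $P_1\succ0$. All these variables are independent. The pair $(A,C)$ is detectable and $(A,Q^{1/2})$ is controllable.

The noise gain of [4] is $\gamma_i=1/u_i$, and the channel there has $d=1$. Complex baseband corresponds to $d=2$. Larger $d$ models a beam that must dwell for several symbols.

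A code for a uniform message $W\in[1;M]$ consists of:

1. encoders $(x_i,u_i)=f_i(W,z^{i-1})$;
2. estimators $\hat s_i=g_i(W,z^{i-1})$;
3. a decoder $\hat W=h(y^n,s^n)$.

As in the Riccati analysis of [4], distortion is the one-step prediction error. The distortion and the total power are
$$\Delta^{(n)}\triangleq\frac1n\sum_{i=1}^nE|s_i-\hat s_i|^2,\qquad \Pi^{(n)}\triangleq\frac1n\sum_{i=1}^nE\Big[\frac{|x_i|^2}{d}+\rho u_i\Big].$$

**Definition 1 (Achievability).** A rate $\mathsf R$ is achievable at distortion $D$ if a sequence of codes with $n\to\infty$ has vanishing maximal error probability and satisfies
$$\liminf\tfrac1n\log M\ge\mathsf R,\qquad\limsup\Delta^{(n)}\le D,\qquad\limsup\Pi^{(n)}\le\rho .$$
The supremum of achievable rates is $C_{\rm mb}(D)$. The supremum over *beam switching* codes, for which $u_i\in\{0,1\}$ and $u_ix_i=0$, is $C_{\rm bs}(D)$.

*Remark 1:* Both rates in (1) use exactly this power budget. Our receiver is not told when the beam is turned away. It simply observes noise in those steps.

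## IV. Main Results

Define the Riccati map
$$\Phi(P,u)\triangleq APA^T+Q-uAPC^T(uCPC^T+R)^{-1}CPA^T .$$
We use the following standard facts [12], [15]. The map is nondecreasing and concave in $P\succeq0$, and nonincreasing in $u$. For $u>0$, its iterates converge from every $P\succeq0$ to a fixed point $\bar P(u)\succ0$, which is continuous in $u$. Let
$$\lambda(D)\triangleq\inf\{u\in(0,1]:\operatorname{tr}\bar P(u)\le D\}.$$
Throughout, $D$ is such that $0<\lambda(D)<1$.

**Lemma 1.** If a sequence of codes has $\limsup\Delta^{(n)}\le D$, then $\bar u_n\triangleq\frac1n\sum_iE[u_i]$ satisfies $\liminf\bar u_n\ge\lambda(D)$.

*Proof:* See Appendix A.

The duty cycle capacity, defined in [8] for $d=1$, and its loss are
$$F(p,\lambda)\triangleq\sup\{I(X;X+N):E|X|^2\le dp,\ \mathbb P(X=0)\ge\lambda\},$$
$$\delta(p,\lambda)\triangleq\tfrac d2\log(1+p)-F(p,\lambda).$$

**Theorem 1.** Let $\lambda=\lambda(D)$, $p=(1-\lambda)\rho$, and
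$$\eta\triangleq\lambda\,\|R^{-1/2}C\bar P(\lambda)C^TR^{-1/2}\|\le D\,\|C^TR^{-1}C\| .$$
Then
$$C_{\rm mb}(D)=\tfrac d2\log(1+p),\qquad\frac{F(p,\lambda)}{1+\eta}\le C_{\rm bs}(D)\le F(p,\lambda).$$
The multi-beam capacity and the lower bound on $C_{\rm bs}$ are achieved in open loop.

*Proof:* See Appendix B.

Hence no time-varying, message-driven, or closed loop allocation improves the multi-beam rate of [4]. The parameter $\eta$ is the SNR at which one multi-beam measurement sees the current tracking error. It is small when the filter averages many measurements, that is, when the target is slow.

The main result evaluates $\delta$.

**Theorem 2.** Fix $d\ge1$ and a compact interval in $(0,\infty)$. For all $p$ in this interval and all $\lambda\in(0,1]$,
$$\delta(p,\lambda)\asymp\frac1\lambda\exp\Big(-\frac{E_d(p)}{\lambda^{2/d}}\Big),$$
where
$$E_d(p)\triangleq4\,\Gamma\Big(1+\frac d2\Big)^{2/d}\,\frac{\sqrt{1+2p}}{1+p}\,\log\frac{\sqrt{1+2p}+1}{\sqrt{1+2p}-1}.$$

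*Proof:* See Appendices C and D.

One Laguerre polynomial drives both directions. Its zeros give the radii of concentric spheres that, with the origin, carry a nearly optimal input. Its square gives a test function showing that a heavier mass at the origin is detectable at the channel output.

**Corollary 1.** With the notation of Theorem 1, every target satisfies
$$\delta(p,\lambda)\le C_{\rm mb}(D)-C_{\rm bs}(D)\le\delta(p,\lambda)+\eta\,C_{\rm mb}(D).$$
For $\lambda\le1/2$, the quantity $\delta(p,\lambda)$ is within a factor depending only on $d$ and $\rho$ of $\lambda^{-1}\exp(-E_d(p)\lambda^{-2/d})$.

*Proof:* Combine Theorems 1 and 2, noting that $p\in[\rho/2,\rho]$.

*Remark 2:* Conditioning on $\mathbf 1\{X=0\}$ gives $F(p,\lambda)\le\log2+(1-\lambda)\frac d2\log(1+\rho)$. Per dimension, the switching rate in (1) therefore cannot be exceeded in the limit $d\to\infty$. It is the ability to switch quickly that allows an improvement.

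## V. Slowly Moving Target Example

Suppose that a fixed continuous-time target is sampled every $h$ seconds, with measurement noise of fixed intensity $R_0$. Then $R=R_0/h$, and so $\eta\le hD\|C^TR_0^{-1}C\|$. In any state dimension, Corollary 1 determines the value of a second beam up to $O(h)$.

For a concrete case, take a random walk with $A=C=1$, $Q=h$, $R=1/h$, and $d=1$. The Riccati equation gives
$$\lambda=\frac1{D(D-h)},\qquad\eta=\frac h{D-h}.$$
Fix $D\ge\sqrt2$ and put $p=\rho(1-D^{-2})$. Then
$$\lim_{h\to0}\big(C_{\rm mb}(D)-C_{\rm bs}(D)\big)=\delta(p,D^{-2})\asymp D^2e^{-E_1(p)D^4}.$$

The inner bound of [4, Theorem 2] uses the sensing probability $(1+hD)/D^2$. In the same limit, it falls short of $C_{\rm mb}(D)$ by
$$\frac1{2D^2}\Big(\log(1+\rho)-\frac\rho{1+\rho}\Big)+O(D^{-4}).$$
Optimal switching thus replaces a loss of order $D^{-2}$ by one that is exponentially small in $D^4$. No strategy improves the latter by more than a constant factor.

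Near the two SNRs plotted in [4], we have $E_1(1.5)\approx2.76$ and $E_1(100)\approx0.062$. In general $E_1(p)\sim2\pi/p$ as $p\to\infty$.

*Remark 3:* We do not determine the leading constant in Theorem 2, or its dependence on $p$ and $d$. When $\eta$ is much larger than $\delta$, the two sides of Corollary 1 differ in order, and we do not claim that either is tight.

## Appendix A: Proof of Lemma 1 (Minimum sensing power)

Given $(W,z^{i-1})$, the past inputs are known. The state $s_i$ is then Gaussian with covariance $P_i$, where $P_{i+1}=\Phi(P_i,u_i)$. Hence $\Delta^{(n)}\ge\frac1n\sum_iE\operatorname{tr}P_i$.

Controllability implies that $[A,\ Q^{1/2}]$ has full row rank, so every $P_i$ is invertible. Put $J_i=P_i^{-1}$ and $\Psi(J,u)=\Phi(J^{-1},u)^{-1}$. For every vector $\zeta$,
$$\zeta^T\Psi(J,u)\zeta=\min\{s^T(J+uC^TR^{-1}C)s+|w|^2:\ As+Q^{1/2}w=\zeta\}.$$
This is a minimum of affine functions of $(J,u)$, so $\Psi$ is jointly concave. It is also nondecreasing. Comparison with the schedule $u_i\equiv1$ shows that the $J_i$ are uniformly bounded.

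Let $\bar J_n=\frac1n\sum_iE[J_i]$. Jensen's inequality gives
$$\bar J_n-J_1/n\preceq\frac1n\sum_{i=1}^nE[J_{i+1}]\preceq\Psi(\bar J_n,\bar u_n),\qquad\operatorname{tr}\bar J_n^{-1}\le\Delta^{(n)}.$$
Choose a subsequence along which $\bar u_n\to u\triangleq\liminf\bar u_n$ and $\bar J_n\to J$. Then $J\succ0$, and $P=J^{-1}$ satisfies $\operatorname{tr}P\le D$ and $\Phi(P,u)\preceq P$.

For any positive $u'\in[u,1]$ we also have $\Phi(P,u')\preceq P$. Iterating gives $\bar P(u')\preceq P$, so $u'\ge\lambda(D)$. Therefore $u\ge\lambda(D)$. ∎

## Appendix B: Proof of Theorem 1 (Capacity bounds)

### A. Converse Proof

The noise $N^n$ is independent of $(W,s^n,x^n)$. Let $X$ have the time-averaged law of the $x_i$. With $\mathsf h$ denoting differential entropy,
$$I(W;y^n,s^n)=I(W;y^n|s^n)\le\sum_{i=1}^n\big(\mathsf h(y_i)-\mathsf h(N_i)\big)\le nI(X;X+N).$$
By Lemma 1 and the power constraint, $E|X|^2\le dp+o(1)$. Fano's inequality now gives $C_{\rm mb}(D)\le\frac d2\log(1+p)$.

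A switching code also has $\mathbb P(X=0)\ge\bar u_n\ge\lambda-o(1)$. The function $F$ is jointly concave, because mutual information is concave in the input law and the constraints are linear. It is therefore continuous at the interior point $(p,\lambda)$, and $C_{\rm bs}(D)\le F(p,\lambda)$.

### B. Achievability Proof

For two beams, use $u_i\equiv\lambda$ and a Gaussian codebook, as in [4].

For one beam, let $X^0$ be feasible for $F(p,\lambda)$. Let $X$ equal $X^0$ with probability $1/(1+\eta)$ and zero otherwise. With $\lambda'=(\lambda+\eta)/(1+\eta)$,
$$\mathbb P(X=0)\ge\lambda',\qquad E|X|^2\le d(1-\lambda')\rho,\qquad I(X;X+N)\ge\frac{I(X^0;X^0+N)}{1+\eta}.$$
Couple $X$ with a Bernoulli($\lambda'$) variable $U$ such that $UX=0$.

1) *Codebook generation:* Draw every codeword $(x^n,u^n)$ i.i.d. from the law of $(X,U)$, at any rate below $I(X;X+N)$. The transmitter runs the Kalman filter for the schedule it sends.

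2) *Analysis of expected distortion:* Let $\Phi_{\rm bs}=(1-\lambda')\Phi(\cdot,0)+\lambda'\Phi(\cdot,1)$. For a random codeword, concavity gives $E[P_{i+1}]\preceq\Phi_{\rm bs}(E[P_i])$.

Write $\bar P=\bar P(\lambda)$. Each eigenvalue $\nu$ of $R^{-1/2}C\bar PC^TR^{-1/2}$ satisfies $\lambda\nu\le\eta$. Hence $\lambda'/(1+\nu)\ge\lambda/(1+\lambda\nu)$, which implies
$$\Phi_{\rm bs}(\bar P)\preceq\Phi(\bar P,\lambda)=\bar P .$$

Let $G$ be the $m$-fold iterate of $\Phi_{\rm bs}$. It is nondecreasing and concave. The matrix $G(0)$ dominates the covariance of $s_{m+1}$ given $s_1$ and $m$ full-power measurements. That covariance is nonsingular, by controllability and $R\succ0$. Thus $G(0)\succeq\epsilon\bar P$ for some $\epsilon\in(0,1]$. For $b\ge0$, concavity yields
$$G\big((1+b)\bar P\big)\preceq(1+b)G(\bar P)-bG(0)\preceq\big(1+(1-\epsilon)b\big)\bar P .$$
Consequently $\limsup_iE\operatorname{tr}P_i\le\operatorname{tr}\bar P\le D$.

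3) *Analysis of probability of error:* Fix $\varepsilon>0$. By Markov's inequality, a random codeword has distortion at most $D+\varepsilon$ with probability bounded away from zero. With probability tending to one, its power is at most $\rho+\varepsilon$ and, by the channel coding theorem, its decoding error probability is at most $\varepsilon$.

Some codebook therefore has a fixed positive fraction of codewords with all three properties. Keeping only these costs no rate. Finally, let $\varepsilon\to0$ and optimize over $X^0$. ∎

## Appendix C: Two Lemmas on Laguerre Polynomials

From here on, $n\ge1$ denotes a polynomial degree. Put
$$a=\frac d2,\qquad\theta=\sqrt{1+2p},\qquad t=\frac{\theta-1}{\theta+1},\qquad\kappa=\frac{\theta}{1+p}=\frac{2\theta}{1+\theta^2}.$$
The Laguerre polynomials [14, Ch. V] satisfy
$$\sum_kL_k^{(\alpha)}(\xi)z^k=(1-z)^{-\alpha-1}e^{-\xi z/(1-z)},\tag{2}$$
$$(k+1)L^{(\alpha)}_{k+1}=(2k+\alpha+1-\xi)L^{(\alpha)}_k-(k+\alpha)L^{(\alpha)}_{k-1}.\tag{3}$$
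Let $\omega(d\xi)=\xi^{a-1}e^{-\xi}d\xi/\Gamma(a)$ and $L_k=L_k^{(a-1)}$. Define
$$b_k=\binom{k+a-1}k\asymp(k+1)^{a-1},\qquad B_k=\binom{k+a}k\asymp(k+1)^a,\qquad q_k=4^{-k}\binom{2k}k\asymp(k+1)^{-1/2}.$$
The $L_k$ are an orthogonal basis of $L^2(\omega)$, with $\omega(L_k^2)=b_k$. We also use the classical formula for the square of a Laguerre polynomial [16]: for $\alpha>-1$,
$$\frac{L_n^{(\alpha)}(\xi)^2}{\binom{n+\alpha}n}=\sum_{l=0}^nq_{n-l}\,\frac{q_l}{\binom{l+\alpha}l}\,L_{2l}^{(2\alpha)}(2\xi).\tag{4}$$

For $x,y\in\mathbb R^d$, set
$$\xi=\frac{|x|^2}{2\kappa p},\quad f_k(x)=L_k(2\xi)e^{-(1-\kappa)\xi},\qquad w=\frac{\theta|y|^2}{2(1+p)},\quad g_k(y)=L_k(w)e^{-(1-1/\theta)w/2}.$$
When $x$ has density $\phi_p$,
$$\xi\ \text{ has the law }\ \kappa^ae^{(1-\kappa)\xi}\,\omega(d\xi).\tag{5}$$
Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\phi_{1+p})$. Parts (i) and (iii) of the next lemma are a radial form of Mehler's expansion.

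**Lemma 2.**

(i) The $g_k$ are an orthogonal basis of the radial functions in $L^2(\phi_{1+p})$, and $\|g_k\|_2^2=\theta^{-a}b_k$.

(ii) $\sup_y|g_k(y)|\lesssim(k+1)^{-1/2}t^{-k}$.

(iii) $E[g_k(x+N)]=\beta t^kf_k(x)$, where $\beta=\big(\frac{1+\theta^2}{\theta(\theta+1)}\big)^a$.

*Proof:* (i) Under $\phi_{1+p}$, the law of $w$ is $\theta^{-a}e^{(1-1/\theta)w}\omega(dw)$. The claim thus reduces to the corresponding property of the $L_k$.

(ii) By (2),
$$\sum_kg_kz^k=(1-z)^{-a}\exp\Big(-\frac w2\Big(\frac{1+z}{1-z}-\frac1\theta\Big)\Big).\tag{6}$$
On the circle $z=-te^{\mathrm i\varphi}$, $|\varphi|\le\pi$, we have
$$\operatorname{Re}\frac{1+z}{1-z}=\frac{1-t^2}{(1+t)^2-2t(1-\cos\varphi)}\ge\frac1\theta+c\varphi^2$$
with $c\gtrsim1$, because $(1-t)/(1+t)=1/\theta$. Cauchy's formula gives $|g_k|\lesssim t^{-k}(1+w)^{-1/2}$. This suffices when $w\ge\frac k2\log(1/t)$. For smaller $w$, the circle $|z|=\sqrt t$ gives $|g_k|\lesssim t^{-k/2}e^{w/2}\le t^{-3k/4}$.

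(iii) For real $|z|<t$, the series (6) converges uniformly in $y$. Its sum is $(1-z)^{-a}e^{-\zeta|y|^2/2}$, where
$$\zeta=\frac{(\theta+1)(t+z)}{(1+\theta^2)(1-z)},\qquad1+\zeta=\frac{\theta(\theta+1)(1-tz)}{(1+\theta^2)(1-z)}.$$
Since $E\,e^{-\zeta|x+N|^2/2}=(1+\zeta)^{-a}e^{-\zeta|x|^2/(2+2\zeta)}$, it follows that
$$\sum_kE[g_k(x+N)]z^k=\beta(1-tz)^{-a}\exp\Big(-\frac{|x|^2(t+z)}{2\theta(1-tz)}\Big).$$
On the other hand, (2) gives
$$\sum_kf_k(x)(tz)^k=(1-tz)^{-a}\exp\Big(-\frac{|x|^2}{2\kappa p}\cdot\frac{(1-\kappa)+(1+\kappa)tz}{1-tz}\Big).$$
The exponents agree, because $\frac{1-\kappa}{\kappa p}=\frac t\theta$ and $\frac{1+\kappa}{\kappa p}=\frac1{t\theta}$. Compare coefficients. ∎

Let $\pi_n=L_n^{(a)}/B_n$. Since $L_n^{(a)}=\sum_{k\le n}L_k$ and $B_n=\sum_{k\le n}b_k$,
$$\pi_n(0)=1,\qquad\omega(\pi_n^2)=1/B_n .\tag{7}$$
Let $\omega_n$ be the Gauss-Radau rule for $\omega$ [17]. This is a probability measure supported on $0$ and the zeros of $\pi_n$, which agrees with $\omega$ on polynomials of degree at most $2n$. By (7), $\omega_n(\{0\})=1/B_n$. Gershgorin's theorem, applied to the Jacobi matrix of (3), places all its nodes in $[0,4n+2a]$.

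**Lemma 3.** Let $e_k=(\omega-\omega_n)(L_k(2\,\cdot))$, so that $e_k=0$ for $k\le2n$. For every $\tau>1$ and all sufficiently large $n$,
$$|e_k|\lesssim n^{a-1/2}\tau^{k-2n}\qquad(k>2n).$$
The constant and the threshold on $n$ depend only on $d$ and $\tau$.

*Proof:* *Step 1.* We show that
$$\omega_n(L_l^2)\lesssim b_l\,\tau^{\max(l-n,0)}\qquad\text{for all }l.\tag{8}$$
For $l\le n$, this follows from exactness.

For $k\ge n$ and a node $\xi$, write (3) as $(L_{k+1},L_k)^T=T_k(L_k,L_{k-1})^T$. Fix an integer $J$ with $2J+3\le\tau^{J/3}$. Each of $T_k,\dots,T_{k+J-1}$ is within $O_J(1/n)$ of
$$T=\begin{pmatrix}2-\sigma&-1\\1&0\end{pmatrix},\qquad\sigma=\min(\xi/k,4).$$
Up to sign, the entries of $T^J$ are Chebyshev polynomials of the second kind, of degree at most $J$, evaluated at $1-\sigma/2\in[-1,1]$. Hence $\|T^J\|\le2J+2$.

For large $n$, every product of $J$ consecutive matrices therefore has norm at most $\tau^{J/3}$. It follows that $L_{n+j}^2\lesssim\tau^{2j/3}(L_n^2+L_{n-1}^2)$ at every node. Integrating against $\omega_n$ and using $b_n+b_{n-1}\lesssim(1+j)^{1/2}b_{n+j}$ proves (8).

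*Step 2.* Put $M_k(\xi)=L_k^{(2a-2)}(2\xi)$. Let $\epsilon_j$ be the Taylor coefficients of $(1-z)^{1/2}$, so that $\sum_j|\epsilon_j|=2$. The $q_j$ are the coefficients of $(1-z)^{-1/2}$. Thus (4) with $\alpha=a-1$ inverts to
$$M_{2l}=\frac{b_l}{q_l}\sum_{i=0}^l\epsilon_{l-i}\,\frac{L_i^2}{b_i}.$$
By (3), $\omega(\xi L_i^2)=(2i+a)b_i$. Together with (8) and the bound on the nodes, this gives, for $l\ge n$,
$$(\omega+\omega_n)\big((1+\xi/l)|M_{2l}|\big)\lesssim l^{a-1/2}\tau^{l-n}\lesssim n^{a-1/2}\tau^{2(l-n)}.\tag{9}$$

*Step 3.* Let $m_k=(\omega-\omega_n)(M_k)$, which vanishes for $k\le2n$. Inequality (9) bounds $m_{2l}$. For odd indices, (3) reads
$$(2l+1)M_{2l+1}=(4l+2a-1-2\xi)M_{2l}-(2l+2a-2)M_{2l-1}.$$
For large $n$ and $l\ge n$, we obtain
$$|m_{2l+1}|\le\tau|m_{2l-1}|+O\big(n^{a-1/2}\tau^{2(l-n)}\big).$$
Starting from $m_{2n-1}=0$ and summing a geometric series gives $|m_k|\lesssim n^{a-1/2}\tau^{k-2n}$ for all $k>2n$.

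Finally, (2) shows that $\sum_ke_kz^k=(1-z)^{a-1}\sum_km_kz^k$ as formal power series. The coefficients of $(1-z)^{a-1}$ are bounded, since $a\ge1/2$. Hence $|e_k|\lesssim\sum_{j\le k}|m_j|$, which proves the lemma. ∎

## Appendix D: Proof of Theorem 2 (Duty cycle loss)

Let $\psi$ be the density of $X+N$. For any input of finite power, direct computation gives
$$a\log(1+p)-I(X;X+N)=\mathbb D(\psi\,\|\,\phi_{1+p})+\frac{dp-E|X|^2}{2(1+p)}.\tag{10}$$
Define $\lambda_n=\kappa^a/B_n$. Then $\lambda_n\asymp n^{-a}$ and $\lambda_{n-1}-\lambda_n=a\lambda_n/n$. We will show that, for large $n$,
$$\delta(p,\lambda_{n-1})\gtrsim n^at^{4n},\qquad\delta(p,\lambda_{n+1})\lesssim n^at^{4n}.\tag{11}$$

These bounds imply the theorem. Indeed, $\delta$ is nondecreasing in $\lambda$, so (11) gives $\delta(p,\lambda)\asymp n^at^{4n}$ whenever $\lambda_{n+1}<\lambda\le\lambda_n$. Since $B_n=n^a(1+O(1/n))/\Gamma(a+1)$, such a $\lambda$ satisfies
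$$n=\kappa\,\Gamma(a+1)^{1/a}\lambda^{-1/a}+O(1).$$
Substitution gives the claimed estimate, with $E_d(p)=4\kappa\,\Gamma(a+1)^{1/a}\log(1/t)$. For $\lambda$ bounded away from zero, use monotonicity and $\delta\le a\log(1+p)$.

### A. Converse Proof

Let $X$ be any input feasible for $F(p,\lambda_{n-1})$. No symmetry is assumed. Consider the test function
$$f(x)=\pi_n(\xi)^2e^{-(1-\kappa)\xi}.$$
It is nonnegative and $f(0)=1$, so $E[f(X)]\ge\lambda_{n-1}$. By (5) and (7), $\int f\phi_p=\lambda_n$.

Expand $\pi_n(\xi)^2=\sum_{k\le2n}c_kL_k(2\xi)$. By (2), $L_j^{(2a)}=\sum_{k\le j}B_{j-k}L_k$. Formula (4) with $\alpha=a$ then gives
$$c_k=\frac1{B_n}\sum_{k/2\le l\le n}q_{n-l}\,\frac{q_l}{B_l}\,B_{2l-k}.$$
For $k=2n-j$, the sum has at most $j+1$ terms. In each of them,
$$q_{n-l}\le1,\qquad B_{2l-k}\lesssim(1+j)^a,\qquad\frac{q_l}{B_l}\lesssim\Big(\frac{1+j}n\Big)^{a+1/2},$$
where the last bound uses $n+1\le(l+1)(n-l+1)$. Therefore
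$$|c_{2n-j}|\lesssim n^{-2a-1/2}(1+j)^{2a+3/2}.\tag{12}$$

Put $g=\beta^{-1}\sum_{k\le2n}c_kt^{-k}g_k$. By Lemma 2(iii), $E[g(x+N)]=f(x)$. For $k=2n-j\ge0$ and fixed real $\gamma$, we have $(k+1)^\gamma\lesssim n^\gamma(1+j)^{|\gamma|}$. Lemma 2(i), Lemma 2(ii), and (12) now give
$$\|g\|_2^2\lesssim\sum_kc_k^2t^{-2k}b_k\lesssim n^{-3a-2}t^{-4n},$$
$$\sup|g|\lesssim\sum_k|c_k|t^{-2k}(k+1)^{-1/2}\lesssim n^{-2a-1}t^{-4n}.$$
In both lines, the factor $t^{2j}$ absorbs all powers of $1+j$.

Write $\phi=\phi_{1+p}$ and $H^2=\int(\sqrt\psi-\sqrt\phi)^2\le\mathbb D(\psi\|\phi)$. The identity
$$\psi-\phi=2\sqrt\phi\,(\sqrt\psi-\sqrt\phi)+(\sqrt\psi-\sqrt\phi)^2$$
and the Cauchy-Schwarz inequality yield
$$n^{-a-1}\lesssim\lambda_{n-1}-\lambda_n\le\int g\,(\psi-\phi)\le2H\|g\|_2+H^2\sup|g| .$$
One of the last two terms is $\gtrsim n^{-a-1}$. In either case, $H^2\gtrsim n^at^{4n}$. By (10), this proves the first bound in (11).

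### B. Achievability Proof

1) *Input construction:* Let $\tilde\mu$ be the rotation-invariant measure on $\mathbb R^d$ whose image under $x\mapsto\xi$ is $\kappa^ae^{(1-\kappa)\xi}\omega_n(d\xi)$. It is supported on the origin and $n$ spheres, and $\tilde\mu(\{0\})=\lambda_n$.

2) *Analysis of the output:* For a compactly supported rotation-invariant finite measure $\mu$, put $r_\mu=(\mu*\phi_1)/\phi_{1+p}$. This is a bounded radial function. By Lemma 2(iii) and (5),
$$\langle r_{\tilde\mu}-1,g_k\rangle=\beta t^k\Big(\tilde\mu(f_k)-\int f_k\phi_p\Big)=-\beta\kappa^at^ke_k .$$
Choose $\tau>1$ with $\tau t<1$ throughout the compact range of $p$. Parseval's identity and Lemma 3 give
$$\|r_{\tilde\mu}-1\|_2^2\lesssim\sum_{k>2n}\frac{t^{2k}e_k^2}{b_k}\lesssim n^at^{4n}\sum_{j\ge1}(1+j)^{1/2}(\tau t)^{2j}\lesssim n^at^{4n}\triangleq\varepsilon_n^2 .$$

3) *Correction of mass and power:* Pairing $r_{\tilde\mu}-1$ with $1$ and with $|y|^2$ shows that
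$$\tilde\mu(1)=1+O(\varepsilon_n),\qquad\tilde\mu(|x|^2)=dp+O(\varepsilon_n).$$
Let $\mu_0$ be the unit mass at the origin, and let $\mu_1$ be the uniform law on the sphere $|x|^2=2dp$. Set
$$\mu=(1-K\varepsilon_n)\tilde\mu+\alpha_0\mu_0+\alpha_1\mu_1,$$
with $\alpha_0,\alpha_1$ chosen so that $\mu(1)=1$ and $\mu(|x|^2)=dp$.

Both coefficients equal $K\varepsilon_n/2+O(\varepsilon_n)$. The implied constant does not depend on $K$ as long as $K\varepsilon_n\le1$. For a sufficiently large constant $K$ and all large $n$, the measure $\mu$ is therefore a probability distribution. Since $\varepsilon_n$ is exponentially small,
$$\mu(\{0\})\ge(1-K\varepsilon_n)\lambda_n\ge\lambda_{n+1}.$$

4) *Analysis of the rate:* The triangle inequality gives $\|r_\mu-1\|_2\lesssim\varepsilon_n$. Relative entropy is at most the $\chi^2$ divergence, and $\mu$ meets the power constraint with equality. Hence (10) yields
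$$\delta(p,\lambda_{n+1})\le\|r_\mu-1\|_2^2\lesssim n^at^{4n}.$$
This is the second bound in (11). ∎
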